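# Masked Modular Hashing: Hiding a Vector from Many Distant Vectors under One Key

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure Modular Hashing bounds the mutual information between the hashes of two distant vectors. The bound grows with the hash length, and it has no analogue for four vectors. We add an algebraic mask that removes both limitations. For any fixed gap $c>1$ and fixed accuracy, Euclidean distances up to $1$ can be estimated from the masked hashes with failure probability $\eta$. The hash of a vector shares at most $\eta$ bits with the hashes of any $n$ vectors at distance at least $c$ from it, taken together, provided the inputs are chosen independently of the key. For $2^{-n}\le\eta\le 1/n$, the length is $O(n\log(1/\eta))$ bits in every dimension. In that range it is optimal up to a constant factor among all schemes, if $c\le\sqrt2$ and the dimension is at least $n$. The constant $\sqrt2$ is exact: beyond it, $O(n^{1/(c^2-1)}\log^{3/2}n\,\log(1/\eta))$ bits suffice, with no restriction on key size or running time. In high dimension, this exponent is optimal for a class of linear schemes when $c^2$ is an integer, and for all schemes with an additional two-sided guarantee when $c^2$ is even.**

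## I. Introduction

Alice keeps a growing collection of vectors on Bob's server, each replaced by its hash under one secret key. Bob should be able to read off the distance between any two vectors that are close. If a vector is far from all the others, its hash should look to him like fresh noise, even after he has studied the rest of the collection.

Jiménez, Raj, Portelo and Trancoso [1], extending work of Boufounos and Rane [2], proposed the Secure Modular Hash (SMH) for such tasks. It consists of $J$ independent copies of

$$Q_k(x)=\lfloor \varphi^\top x+U\rfloor \bmod k,\qquad \varphi\sim\mathcal N(0,\delta^{-2}I_N),\quad U\sim\mathrm{unif}(0,k).\tag{1}$$

Their security theorem [1, Theorem 5] states that

$$I\big(Q_k(x);Q_k(y)\big)\le \frac{k^2}{3}\,e^{-2(\pi\|x-y\|/(\delta k))^2}.$$

This leaves Alice with two difficulties. First, the mutual information adds up over the $J$ copies, so more reliable distance estimates come with more leakage.

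Second, the guarantee does not extend beyond pairs. Take the corners of a square, with $x_4=x_2+x_3-x_1$. As the side grows, the phases $\varphi^\top x_i+U \bmod k$ for $i\le3$ become independent and uniform. A sum of three independent uniform variables on $[0,1]$ lies in $[1,2)$ with probability $2/3$. Hence

$$\mathbb P\big(Q_k(x_4)\equiv Q_k(x_2)+Q_k(x_3)-Q_k(x_1)\pmod k\big)\longrightarrow 2/3.$$

So three corners reveal $\Omega(J)$ bits about the hash of the fourth, however large the square is.

Later work in this line also analyzes pairs. Jiménez and Raj [3] compare modular hashes in the Lee metric. Riazi *et al.* [4] flatten the collision curve of a general locality sensitive hash, and obtain a pairwise bound that again grows with the length. In cryptography, ad hoc private simultaneous messages [5] give general feasibility results for a referee who receives messages from many parties. Locality sensitive hashing has also been combined with secret sharing in computationally secure protocols [6]. We know of no earlier determination of the hash length that Alice's problem requires.

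In this paper we replace the pairwise bound by

$$I\big(\mathbf Z(x);\mathbf Z(y_1),\dots,\mathbf Z(y_n)\big)\le\eta\qquad\text{whenever all }\|x-y_j\|\ge c.\tag{2}$$

Here $\mathbf Z$ is a masked hash from which distances up to $1$ can still be estimated. The gap $c>1$ can be any constant, and the $y_j$ may be arranged arbitrarily among themselves.

Our main results are Theorems 4 and 5. For $1<c\le\sqrt2$, dimension $N\ge n$ and $2^{-n}\le\eta\le1/n$, the shortest hash with leakage and decoding error $\eta$ has $\Theta(n\log(1/\eta))$ bits. For every $c>\sqrt2$, the dependence on $n$ becomes sublinear.

The mask combines two classical devices: the symmetric matrices of Blom's key predistribution [7], and the random codeword of the Juels–Wattenberg fuzzy commitment [8]. We first define the hash and establish its properties. We then prove lower bounds on the length, and close by describing how the hash may be used.

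## II. Masked Modular Hashing

We fix a gap $c>1$ and an accuracy $0<\epsilon\le c-1$. Implied constants depend on $c$ and $\epsilon$ only. Information is measured in bits, and $\log$ has base $2$.

**Definition:** A *scheme of length $L$* consists of a random key, a keyed randomized map $\mathbf Z:\mathbb R^N\to\{0,1\}^L$, and a decoder, which is a function of two hashes and has no key. Each call to $\mathbf Z$ uses the same key and fresh coins, and keeps no state. The scheme is *$(c,n,\eta)$-secure* if the following hold for all fixed inputs.

- **(U)** The distribution of $\mathbf Z(x)$ does not depend on $x$.
- **(D)** If $\|x-y\|\le1$, the decoder returns a number within $\epsilon$ of $\|x-y\|$ with probability at least $1-\eta$. If $\|x-y\|\ge c$, it returns "far" with probability at least $1-\eta$.
- **(S)** Inequality (2) holds for every list of at most $n$ vectors $y_j$.

Our construction starts from an *inner hash*. This is a random function $h$ on $\mathbb R^N$ with countable range, such that $\mathbb P(h(x)=h(y))=p(\|x-y\|)$. We require that $p$ be nonincreasing, that $p(1)>0$, and that for some constant $0<\theta\le1/20$,

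$$p(\rho+\epsilon)\le(1-10\theta)\,p(\rho)\qquad(0\le\rho\le1).\tag{3}$$

Given an integer $\lambda\ge1$, put

$$m=\left\lceil\frac{3\lambda}{\theta^2p(1)}\right\rceil,\qquad \mu=mp(1),\qquad d=\lfloor(1-9\theta)\mu\rfloor,\qquad s=\lfloor\theta\mu\rfloor.$$

Let $\mathbb F$ be the field of order $q$, where $q$ is the least power of $2$ with $q\ge(e/p(1))^{4/\theta}$. Since $s\ge\theta\mu/2$, for all $j\le\mu$ we have

$$\binom mj\le\left(\frac{em}{\mu}\right)^{\mu}\le q^{s/2},\qquad\text{and}\qquad q^{-s/2}\le e^{-\lambda}.\tag{4}$$

We fix a public linear code $C\subseteq\mathbb F^m$ of dimension at most $d+s$ whose projection onto any $d$ coordinates is surjective. Equivalently, $C^\perp$ has no nonzero word of weight at most $d$. Such codes are plentiful. In a random $(d+s)\times m$ generator matrix, any given $d$ columns are dependent with probability less than $q^{-s}$. By (4), the matrix is therefore suitable with probability at least $1-e^{-\lambda}$.

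**Definition:** The *Masked Modular Hash* (MMH) of width $g$ has the following key:

- independent inner hashes $h_1,\dots,h_m$;
- for each $i$ and each possible value $v$ of $h_i$, an independent uniformly random symmetric matrix $S_{i,v}\in\mathbb F^{g\times g}$.

To hash $x$, Alice draws a uniform nonzero *tag* $u\in\mathbb F^g$, and an $m\times g$ matrix $R$ whose columns are independent uniform words of $C$. She outputs

$$\mathbf Z(x)=(u,M),\qquad M=\begin{bmatrix}u^\top S_{1,h_1(x)}\\ \vdots\\ u^\top S_{m,h_m(x)}\end{bmatrix}+R.$$

The length is

$$L=(m+1)g\log q=O\!\left(\frac{g\lambda}{p(1)}\log\frac{e}{p(1)}\right).\tag{5}$$

To compare $(u,M)$ with $(u',M')$, Bob computes

$$z=Mu'-M'u,\qquad B=\max_{w\in C}\big|\{i:z_i=w_i\}\big|.$$

He returns a number $\hat\rho\in[0,1]$ satisfying

$$(1-\theta)\,mp(\hat\rho)\le B\le(1+4\theta)\,mp(\hat\rho),\tag{6}$$

or "far" if there is none.

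## III. Properties of the Masked Modular Hash

We call $T(x,y)=\{i:h_i(x)=h_i(y)\}$ the *match set* of $x$ and $y$. Its size is binomial with mean $mp(\|x-y\|)$. For $\|x-y\|\ge c$, this mean is at most $(1-10\theta)\mu$ by (3). For any binomial variable $A$, Bernstein's inequality gives

$$\mathbb E A\le(1-10\theta)\mu\quad\Longrightarrow\quad\mathbb P(A>d)\le e^{-\theta^2\mu/3}\le e^{-\lambda}.\tag{7}$$

### A. A single hash is uniform

**Theorem 1.** For every $x$, the hash $\mathbf Z(x)$ is uniform on $(\mathbb F^g\setminus\{0\})\times\mathbb F^{m\times g}$.

The proof rests on an observation that we will use repeatedly. Identify $u\in\mathbb F^g$ with the linear polynomial $\sum_a u[a]X_a$, and write $uv$ for the product of two such polynomials.

**Proposition 1.** Let $S$ be a uniformly random symmetric matrix. The sum $\sum_j u_j^\top Sv_j$ is identically zero if $\sum_ju_jv_j=0$, and is uniform on $\mathbb F$ otherwise.

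*Proof:* The entries $S[a,b]$ with $a\le b$ are independent and uniform. The coefficient of $S[a,b]$ in the first sum equals the coefficient of $X_aX_b$ in the second. ∎

*Proof of Theorem 1:* Fix $u$, $R$ and the inner hashes. For $v\ne0$ we have $uv\ne0$, so $u^\top Sv$ is uniform. Hence the vector $u^\top S$ is uniform. Different rows of $M$ use independent matrices. ∎

### B. Recovering small distances

**Lemma 1.** Fix the inner hashes and the tags of $x$ and $y$. Let $T=T(x,y)$ and $A=|T|$. With probability at least $1-e^{-\lambda}$,

$$A\le B\le\max(A,d)+3s.$$

*Proof:* Since the matrices $S_{i,v}$ are symmetric,

$$z=\xi+(Ru'-R'u),\qquad \xi_i=u^\top\big(S_{i,h_i(x)}-S_{i,h_i(y)}\big)u'.\tag{8}$$

The vector $Ru'-R'u$ lies in $C$, so $B$ can be computed with $\xi$ in place of $z$. The coordinates of $\xi$ vanish on $T$. Off $T$ they are independent and uniform, by Proposition 1. Taking $w=0$ gives $B\ge A$.

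Suppose a codeword agrees with $\xi$ in more than $\max(A,d)+3s$ places. Then more than $3s$ of these places lie outside $T$. We can therefore choose a set $P$ of exactly $d+3s$ agreeing places with $a:=|P\cap T|\le d$.

For a fixed such $P$, at most $q^{d+s-a}$ codewords vanish on $P\cap T$. Each agrees with $\xi$ on $P\setminus T$ with probability $q^{-(d+3s-a)}$. By (4), the failure probability is at most $\binom m{d+3s}q^{-2s}\le e^{-\lambda}$. ∎

**Theorem 2.** The MMH satisfies (D) with error probability $3e^{-\lambda}$.

*Proof:* Let $\rho=\|x-y\|$, and assume the conclusion of Lemma 1.

Suppose $\rho\le1$. Then $\mathbb EA=mp(\rho)\ge\mu$. Chernoff's bound gives $|A-mp(\rho)|\le\theta mp(\rho)$, except with probability $2e^{-\lambda}$. In that event $A>d$, and (6) holds with $\hat\rho=\rho$. Moreover, (6) cannot have two solutions $\rho_-,\rho_+\in[0,1]$ with $\rho_+\ge\rho_-+\epsilon$, since (3) would then give

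$$(1-\theta)p(\rho_-)\le(1+4\theta)p(\rho_+)\le(1-6\theta)p(\rho_-).$$

Suppose $\rho\ge c$. By (7), $A\le d$ except with probability $e^{-\lambda}$. Then $B\le d+3s\le(1-6\theta)\mu$, so (6) has no solution. ∎

### C. Joint information theoretic security

We now determine what a whole collection of hashes reveals.

**Lemma 2.** Let $(u_a,M_a)$ be the hashes of arbitrary vectors $x_0,\dots,x_n$, and put $T_{ab}=T(x_a,x_b)$. Condition on the inner hashes and the tags.

(i) If the tags are linearly independent, then $(M_0,\dots,M_n)$ is uniform on the solution space of the equations

$$\alpha^\top(M_au_b-M_bu_a)=0\qquad\big(a<b,\ \ \alpha\in C^\perp,\ \ \operatorname{supp}\alpha\subseteq T_{ab}\big).\tag{9}$$

(ii) For any tags, if $|T_{01}\cup\dots\cup T_{0n}|\le d$, then $M_0$ is uniform and independent of $(M_1,\dots,M_n)$.

*Proof:* The tuple $(M_a)$ is a linear image of the uniformly distributed key matrices and masks. It is therefore uniform on the subspace cut out by its *relations*. These are the tuples of $m\times g$ matrices $(\Lambda_a)$ for which $\sum_a\langle\Lambda_a,M_a\rangle$ vanishes identically, where the pairing is entrywise.

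Consider a relation, and let $v_{ai}$ be row $i$ of $\Lambda_a$. Varying the mask of $x_a$ shows that every column of $\Lambda_a$ lies in $C^\perp$. Varying $S_{i,h_i(x_a)}$ and applying Proposition 1 gives the polynomial identity

$$u_av_{ai}+\sum_{b\ne a:\ i\in T_{ab}}u_bv_{bi}=0.\tag{10}$$

For (i), change variables so that $u_0,\dots,u_n$ are among the indeterminates. In (10), set $u_b=0$ for every $b$ in the sum. Since $u_a$ remains nonzero, $v_{ai}$ must become zero. Thus $v_{ai}$ is a linear combination of those $u_b$, and

$$\Lambda_a=\sum_{b\ne a}\alpha_{ab}u_b^\top,\qquad\operatorname{supp}\alpha_{ab}\subseteq T_{ab}.$$

The tags are independent, so each $\alpha_{ab}$ is a linear combination of the columns of $\Lambda_a$. Hence $\alpha_{ab}\in C^\perp$. The coefficient of $u_au_b$ in (10) gives $\alpha_{ba}=-\alpha_{ab}$. The relation therefore equals

$$\sum_{a<b}\alpha_{ab}^\top(M_au_b-M_bu_a),$$

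which is a sum of equations from (9). Conversely, every equation in (9) holds, by (8).

For (ii), take $i$ outside the union. Then (10) reads $u_0v_{0i}=0$, so $v_{0i}=0$. The columns of $\Lambda_0$ are thus words of $C^\perp$ of weight at most $d$, and they vanish. No relation involves $M_0$, which proves the claim. ∎

Part (i) explains why the square of Section I no longer helps Bob. All dependence among the hashes is generated by pairs, and a pair with at most $d$ matches generates none.

**Theorem 3.** Suppose that either (a) $g=n+1+\lambda$, or (b) $g=1$ and $np(c)\le p(1)/2$. If $\|x_0-x_b\|\ge c$ for $b=1,\dots,n$, then

$$I\big(\mathbf Z(x_0);\mathbf Z(x_1),\dots,\mathbf Z(x_n)\big)\le(n+1)\,e^{-\lambda}L.$$

*Proof:* In case (a), let $\mathcal G$ be the event that the tags are linearly independent and $|T_{0b}|\le d$ for all $b\ge1$. The tags are dependent with probability at most $\sum_{j\le n}q^{j-g}\le e^{-\lambda}$. Together with (7), this gives $\mathbb P(\mathcal G^c)\le(n+1)e^{-\lambda}$.

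In case (b), let $\mathcal G$ be the event $|\bigcup_{b\ge1}T_{0b}|\le d$. This cardinality is binomial, with mean at most $mnp(c)\le\mu/2\le(1-10\theta)\mu$. By (7), $\mathbb P(\mathcal G^c)\le e^{-\lambda}$.

Let $W=(\mathbf Z(x_1),\dots,\mathbf Z(x_n))$, and let $\mathbf h$ list all the values $h_i(x_a)$. In both cases, Lemma 2 shows that on $\mathcal G$ the matrix $M_0$ is uniform given $(u_0,W,\mathbf h)$. Also, $u_0$ is independent of $W$. Hence

$$I(\mathbf Z(x_0);W)=I(M_0;W\mid u_0)\le mg\log q-H(M_0\mid u_0,W,\mathbf h)\le\mathbb P(\mathcal G^c)\,L.\qquad∎$$

### D. The length of the hash

**Theorem 4.** Let $n\ge2$, $0<\eta\le1/n$ and $\ell=\log(1/\eta)$. For every $c>1$ and every dimension $N$, there are $(c,n,\eta)$-secure schemes of lengths

$$\text{(a)}\quad O\big((n+\ell)\,\ell\big)\qquad\text{and}\qquad\text{(b)}\quad O\big(n^{1/(c^2-1)}(\log n)^{3/2}\,\ell\big).$$

*Proof:* For (a), use the SMH (1) with $k=2$ and $\delta=1$ as the inner hash. By [1, Theorem 2], its collision probability is

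$$p(\rho)=\frac12+\frac4{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-\pi^2j^2\rho^2/2}}{j^2}.$$

This function is continuous, strictly decreasing and greater than $1/2$. By compactness, (3) holds with a constant $\theta$. With $g=n+1+\lambda$, Equation (5) gives $L=O((n+\lambda)\lambda)$.

For (b), we need a collision probability with Gaussian decay. Such decay is known from the hash of Andoni and Indyk [9]. We obtain an exact formula by applying correlated sampling [10], [11] to Gaussian densities.

Let $f$ be the density of $\mathcal N(0,(2\tau)^{-2}I_N)$, where

$$\tau^2=\frac{2\ln(2n)}{c^2-1}.\tag{11}$$

Let $G_x=\{(v,t):0\le t\le f(v-x)\}\subset\mathbb R^{N+1}$, a region of volume $1$. Let points arrive in $\mathbb R^{N+1}$ as a Poisson process of unit rate per volume and time. Define $h(x)$ to be the index, in an enumeration of the process, of the first point that lands in $G_x$.

Write $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. If $\|x-y\|=\rho$, then $\operatorname{vol}(G_x\cap G_y)=2\bar\Phi(\tau\rho)$. Therefore

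$$p(\rho)=\frac{\operatorname{vol}(G_x\cap G_y)}{\operatorname{vol}(G_x\cup G_y)}=\frac{\bar\Phi(\tau\rho)}{\Phi(\tau\rho)}.$$

The function $\bar\Phi(t)e^{t^2/2}$ is decreasing, so

$$p(\rho')\le e^{-\tau^2(\rho'^2-\rho^2)/2}\,p(\rho)\qquad(\rho'\ge\rho\ge0).$$

This gives $np(c)\le p(1)/2$. It also gives $p(\rho+\epsilon)\le4^{-\epsilon^2/(c^2-1)}p(\rho)$, so (3) holds with $\theta$ independent of $n$. Finally, the standard bound $\bar\Phi(\tau)\ge\frac{\tau}{1+\tau^2}\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}$ yields

$$1/p(1)=O\big(n^{1/(c^2-1)}\sqrt{\log n}\big).$$

With $g=1$, Equation (5) gives $L=O(n^{1/(c^2-1)}(\log n)^{3/2}\lambda)$.

In both cases $L\le n^{O(1)}\lambda^2$ and $2\le n\le1/\eta$. Take $\lambda=\lceil K\ell\rceil$ for a sufficiently large constant $K$. The bounds of Theorems 2 and 3 are then at most $\eta$, and Theorem 1 gives (U). ∎

## IV. How Short Can a Secure Hash Be?

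In this section $\pi$ denotes the common distribution in (U). We call a pair of hashes *accepted* if the decoder does not return "far".

### A. Gaps up to $\sqrt2$

The following argument adapts the entropy bound for key predistribution [7], [12]. One vector can be close to $n$ vectors that are all far from each other, and its hash must then share separate information with each of them.

**Theorem 5.** If $1<c\le\sqrt2$ and $N\ge n$, every $(c,n,\eta)$-secure scheme has

$$L\ge n\left(\tfrac12\log\tfrac1\eta-3\right).$$

For $c<\sqrt2$, it suffices that $N\ge4\ln n/(1-c^2/2)^2$.

*Proof:* Choose unit vectors $y_1,\dots,y_n$ at mutual distance at least $c$. If $N\ge n$, orthonormal vectors will do. Under the second condition, normalized random sign vectors have all inner products at most $1-c^2/2$ with positive probability, by Hoeffding's inequality. Put $Z_0=\mathbf Z(0)$, $Z_j=\mathbf Z(y_j)$ and $\ell=\log(1/\eta)$.

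Let $\beta$ be the acceptance probability under $\pi\times\pi$. Applying (D), (S) and Pinsker's inequality to one distant pair gives $\beta\le\eta+\sqrt\eta\le2\sqrt\eta$. The pair $(Z_0,Z_j)$ is accepted with probability at least $1-\eta$. Data processing therefore gives

$$I(Z_0;Z_j)\ge(1-\eta)\log(1/\beta)-1\ge(1-\eta)(\ell/2-1)-1.$$

By (S), $I(Z_j;Z_1,\dots,Z_{j-1})\le\eta$. The chain rule now yields

$$L\ge\sum_{j=1}^nI(Z_0;Z_j\mid Z_1,\dots,Z_{j-1})\ge\sum_{j=1}^n\big(I(Z_0;Z_j)-\eta\big)\ge n\left(\frac\ell2-2-\frac{\eta\ell}2\right).$$

Finally, $\eta\ell\le1$. ∎

**Corollary.** Let $N\ge n$ and $2^{-n}\le\eta\le1/n$, with $n\to\infty$. The least length of a $(c,n,\eta)$-secure scheme is $\Theta(n\log(1/\eta))$ if $1<c\le\sqrt2$, and is $o(n\log(1/\eta))$ if $c>\sqrt2$.

*Proof:* Combine Theorems 4 and 5. ∎

### B. Larger gaps: linear schemes

For larger gaps we replace the star by a tree in the cube $\{0,1\}^N$. A *random tree of depth $0$* at a vertex $v$ is $v$ itself. A *random tree of depth $i+1$* at $v$ consists of $D$ independent uniform neighbors of $v$, each carrying an independent random tree of depth $i$.

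The coordinate directions of the tree edges are independent and uniform. If $N\ge100n^2$, any $3n$ of them are distinct with probability at least $0.95$. When all directions are distinct, squared Euclidean distance equals distance in the tree.

Call a scheme *linear* if its key and coins split into a *layout* and independent uniform elements of a finite field, as follows. Given the layout, each hash consists of a fixed value and at most $L$ linear forms in those elements. Let $V_x$ be the span of the forms in $\mathbf Z(x)$. We consider the conditions

$$\begin{aligned}\mathbb P(V_x\cap V_y\ne0)&\ge0.9&&\text{if }\|x-y\|\le1,\\ \mathbb P\Big(V_x\cap\textstyle\sum_jV_{y_j}=0\Big)&\ge0.9&&\text{for at most $n$ vectors with }\|x-y_j\|\ge c.\end{aligned}\tag{12}$$

They say that, given the layout, close hashes are usually dependent and distant hashes are usually independent.

Both schemes of Theorem 4 satisfy (12) when $\eta\le0.1$, with the inner hashes and tags as the layout. The second condition is shown in the proof of Theorem 3. For the first, a close pair has $|T|\ge(1-\theta)\mu>\dim C$ except with probability $e^{-\lambda}$. Some nonzero $\alpha\in C^\perp$ is then supported in $T$, and $\alpha^\top Mu'=\alpha^\top M'u$ is a shared nonzero form.

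**Theorem 6.** Let $N\ge100n^2$ and $j=\lceil c^2\rceil-1$. Every linear scheme satisfying (12) has $L>n^{1/j}/(10j)$.

*Proof:* Put $D=10jL$, and suppose $D^j\le n$. Hash each vertex of the cube once. Call a directed edge $(v,w)$, together with a tree at $w$, *good* if $V_v\cap V_w$ lies in the sum of the spaces at the leaves. Let $\beta_i$ be the probability that a uniform edge with a random tree of depth $i$ is not good. Then $\beta_0=0$.

Take a uniform vertex $w$ and independent uniform neighbors $w_0,\dots,w_D$, each with its own random tree of depth $i$. Put $U_b=V_w\cap V_{w_b}$ if $(w,w_b)$ is good, and $U_b=0$ otherwise. These subspaces of $V_w$ are exchangeable.

At most $L$ of them can fail to lie in the sum of the others, because witnesses to such failures are linearly independent. Hence $U_0\subseteq U_1+\dots+U_D$ except with probability $L/(D+1)$. If this inclusion holds and $(w,w_0)$ is good, then $(w_0,w)$ is good for the tree of depth $i+1$ formed by $w_1,\dots,w_D$. Thus $\beta_{i+1}\le\beta_i+L/D$, and $\beta_j\le0.1$.

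Now take a uniform edge $(v,w)$ with a random tree of depth $j$ at $w$. There are at most $2n$ edges in all. With probability at least $0.95$, the $D^j\le n$ leaves lie at distance $\sqrt{j+1}\ge c$ from $v$. By (12), with probability at least $0.65$ the following hold together: the edge is good, $V_v\cap V_w\ne0$, and $V_v$ meets the sum of the leaf spaces only in $0$. This is impossible. ∎

For integer $c^2$, the exponent agrees with that of Theorem 4(b).

### C. Larger gaps: arbitrary schemes

Linearity can be dropped if Alice also asks for a weak guarantee between two distant sets.

- **(S′)** If finite sets $\mathcal X,\mathcal Y$ are at distance at least $c$ and $|\mathcal X||\mathcal Y|\le n$, then the joint distribution of their two lists of hashes is within total variation distance $0.1$ of the product of its marginals.

**Theorem 7.** Let $n\ge10$.

(a) Some $(c,n,1/n)$-secure scheme of length $n^{1/(c^2-1)}(\log n)^{O(1)}$ satisfies (S′).

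(b) Let $N\ge100n^2$ and $j=\lceil c^2/2\rceil$. Every scheme satisfying (U), (S′), and (D) with error $0.1$ has $L>n^{1/(2j-1)}/(100j^2)$.

*Proof of (a):* Use the construction of Theorem 4(b) with $\lambda=O(\log n)$. In (11), replace $n$ by $n'=20n(3\lambda/\theta^2+1)$, so that $n'\ge20n\mu$. The length is as stated.

Regard each matrix $S_{i,v}$ as a mark on its Poisson point, and let $G=\bigcup_{x\in\mathcal X}G_x$. The hashes of $\mathcal X$ use only marked points in $G$. Resample all $m$ processes inside $G$, and recompute the hashes of $\mathcal Y$ with the same coins. The new list has the correct marginal distribution and is independent of the hashes of $\mathcal X$.

The new list differs from the old one only if the first point in some $G_y$, in an old or a new process, lies in $G$. The probability of this is at most

$$2m\sum_{y\in\mathcal Y}\operatorname{vol}(G_y\cap G)\le4mn\,p(c)\le\frac{2\mu n}{n'}\le0.1.\qquad∎$$

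*Proof of (b):* We repeatedly forge the hash at one end of an edge from hashes farther away. The error of each step is controlled by the chain rule, as in correlation rounding [13]. Put $D=100j^2L$, and suppose $D^{2j-1}\le n$.

We define randomized procedures $F_i(v)$ for vertices $v$ of the cube, starting from $F_{-1}(v)=F_0(v)=\mathbf Z(v)$. For $i\ge1$, the procedure draws a *plan* independently of the key, requests hashes only at leaves of a random tree of depth $i$ at $v$, and outputs a hash value. We maintain the invariant that the output has distribution $\pi$ for every $v$ and every plan. Different runs share only the key.

The plan of $F_{i+1}(v)$ consists of independent uniform neighbors $w_1,\dots,w_D$ of $v$, a plan for each $F_i(w_b)$, and a uniform $t\in\{0,\dots,D-1\}$. Let $O_b$ comprise $w_b$ and the plan and output of $F_i(w_b)$. Let $F'$ denote the output of a separate, hypothetical run of $F_{i-1}(v)$.

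The procedure $F_{i+1}(v)$ outputs a sample from the conditional distribution of $F'$ given $O_1,\dots,O_t$. This requires neither the key nor an actual run of $F_{i-1}(v)$. Since $F'$ has distribution $\pi$ and is independent of the plan, the invariant is preserved.

Let $O_0$ be one more copy of $O_1$. The $O_b$ are independent and identically distributed given the key and $F'$. Therefore

$$\frac1D\sum_{t=0}^{D-1}I(F';O_0\mid O_1,\dots,O_t)=\frac1D\,I(F';O_1,\dots,O_D)\le\frac LD.$$

By the inequalities of Pinsker and Jensen, the distributions of $(F_{i+1}(v),O_0)$ and $(F',O_0)$ differ by at most $\sqrt{L/D}=1/(10j)$ in total variation.

For a uniform directed edge $(v,w)$, let $\kappa_i$ be the probability that $F_i(v)$ and $F_{i-1}(w)$ are accepted in both orders. By (D), $\kappa_0\ge0.8$. The previous estimate and the symmetry of the edge give $\kappa_{i+1}\ge\kappa_i-1/(10j)$. Hence $\kappa_j\ge0.7$.

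On the other hand, the edge and the trees of $F_j(v)$ and $F_{j-1}(w)$ have at most $3n$ edges in all. With probability at least $0.95$, their directions are distinct. The two leaf sets are then at distance $\sqrt{2j}\ge c$, and the product of their sizes is $D^{2j-1}\le n$.

Given such plans, (S′) and the invariant place the two outputs within $0.1$ of $\pi\times\pi$. Under $\pi\times\pi$ the acceptance probability is at most $0.2$, by (D) and (S′) applied to one distant pair. Thus $\kappa_j\le0.05+0.1+0.2$, a contradiction. ∎

The exponents in (a) and (b) coincide when $c^2$ is even.

## V. Applying the Masked Modular Hash

Suppose Alice will use one key for at most $n+1$ vectors, such as the enrollment and login samples in the voice authentication system of [1]. With the scheme of Theorem 4(a), her key consists of $O(\ell)$ SMH projections and $O(\ell)$ symmetric matrices of order $n+O(\ell)$, over a field of constant size. She need not number her samples or remember earlier ones.

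Lemma 2(i) describes Bob's view for any such collection. A simulator that is given only the pairs closer than $c$ and their match sets can draw random tags, and then a uniform solution of (9). By (7), its output is within $\big(\binom{n+1}2+1\big)e^{-\lambda}$ of the real hashes in total variation. We do not claim that these match sets are hidden. They can carry information about the geometry of vectors that have close neighbors.

In this scheme Bob's search over $C$ takes time polynomial in $1/\eta$. It can be replaced by Gaussian elimination, in the manner of interleaved decoding [14]. Alice sends $m+\lambda$ copies of $M$, with the same tag and inner hashes but independent key matrices and masks.

By (8), the resulting vectors $z$, together with $C$, span $C+\mathbb F^{[m]\setminus T}$ except with probability $q^{-\lambda}$. This space has dimension $\Delta=m-A+\dim(C|_T)$, where $\min(A,d)\le\dim(C|_T)\le d+s$. Hence $B'=m+d+s-\Delta$ satisfies the bounds of Lemma 1 and can replace $B$.

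The copies are independent given the tags and inner hashes, so the proof of Theorem 3 is unchanged. The length becomes $O((n+\ell)\ell^2)$, and a comparison takes time polynomial in $n$ and $\ell$.

## VI. Conclusion

Masking turns the pairwise guarantee of the SMH into a joint guarantee against $n$ distant vectors, at any fixed gap $c>1$ and with a length independent of the dimension. For $c\le\sqrt2$, $N\ge n$ and $2^{-n}\le\eta\le1/n$, the resulting length $\Theta(n\log(1/\eta))$ is optimal. Every larger gap allows a sublinear dependence on $n$.

Several questions remain open. For $c>\sqrt2$, our lower bounds need either linearity with (12) or the two-sided condition (S′), and they match the exponent $1/(c^2-1)$ only at integer or even $c^2$, respectively. Is this the right exponent under (S) alone, and for all $c>\sqrt2$? Can the sublinear scheme, whose key is a Poisson process, be made practical? What length is needed if Bob may choose inputs after seeing earlier hashes?
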